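# THE COMPLEXITY OF SCORE-BASED FORECAST TESTS

Claude

*Autonomous unpublished manuscript*

A forecaster announces a chance of rain on each of $n$ days and is penalized by a proper scoring rule. He passes if his total penalty is at most a par that depends only on the observed weather. We ask how hard it is to pass on every sequence when the test rarely fails the truth. For the Brier score we construct a linear-time par that makes this PSPACE-hard. Fortnow and Vohra obtained PSPACE-hardness by inspecting the forecasts piece by piece, whereas our test sees only their total score. Under mild regularity conditions, the same holds for every proper rule whose curvature, relative to that of log-loss, varies by a polynomial factor. If it varies by a subpolynomial factor, every such test with a polynomial-time par can be passed using $n^{o(1)}$ quantifier alternations. None of these tests is then PSPACE-hard, unless that many alternations suffice for all of PSPACE.

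KEYWORDS: Forecast testing, proper scoring rules, interactive proofs, bounded rationality.

## 1. INTRODUCTION

A WEATHER SERVICE that grades a forecaster usually keeps a running score. The Brier score, for example, charges $(f-y)^2$ on a day when the announced chance of rain is $f$ and the outcome is $y\in\{0,1\}$. Some seasons are harder than others, so the total is compared with a benchmark computed from the weather that occurred. Can this comparison separate a forecaster who knows the law of the weather from one who knows nothing?

If the forecaster has unlimited computing power, it cannot. Foster and Vohra (1998) showed that an ignorant forecaster can be calibrated. Sandroni (2003) showed that he can pass any finite-horizon test that is unlikely to fail the truth.

Fortnow and Vohra (2009) found that doing so may be intractable. They built a linear-time test that passes the truth and is PSPACE-hard to pass ignorantly. Their test reads the outcomes as an interactive proof. It compares the probability given to each verifier message with one threshold, and the probability given to the prover's messages with another. They also considered scoring rules, and set them aside as a way to test a lone forecaster: the natural benchmark is the entropy of nature's distribution, which the tester does not know.

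Later work has varied the powers of the parties. Hu and Shmaya (2013) gave a computable test, with an unbounded horizon, that no computable forecaster can manipulate. Chung, Lui, and Pass (2013) showed that manipulation becomes efficient in a model where nature is a polynomial-time algorithm. Dwork, Kim, Reingold, Rothblum, and Yona (2021) derived hardness from $\mathrm{BPP}\ne\mathrm{PSPACE}$ for auditors who may query the predictor on inputs of their own choosing. We know of no PSPACE-hardness result for a tester who sees only the outcomes and a total score.

### 1.1. *Tests That See Only the Score*

A *score test* consists of a proper scoring rule and a function $\theta$ of the outcomes, called the *par*. The forecaster passes if his total score is at most par. This paper determines how far the theorem of Fortnow and Vohra extends to such tests.

The answer depends on the rule. Suppose nature communicates one bit by making the frequency of rain slightly higher or slightly lower than $q$. A forecaster who does not know the bit loses something while he learns it. This loss, the *price* of a bit at $q$, is governed by the curvature of the rule at $q$ relative to that of log-loss. The *spread* of a rule is the ratio of its highest price to its lowest, measured at a given resolution. Both results below assume the regularity conditions of Section 2.

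- Suppose the spread is polynomial, as it is for the Brier score, the spherical score, and the count of mistakes. Then for every $\gamma\in(0,1)$ there is a linear-time par that the truth beats by $n^{1-\gamma}$ with high probability. Scoring at most $n^{1-\gamma}$ above par on every sequence, even with inverse-polynomial probability, is PSPACE-hard (Theorem 1).
- Suppose the spread $\kappa$ is subpolynomial. Then every score test that has a polynomial-time par and passes the truth with probability $2/3$ can be passed on all sequences using $O(\kappa\log n)$ quantifier alternations (Theorem 2). For log-loss a constant number suffices.

Polynomial time with polynomially many alternations is PSPACE (Chandra, Kozen, and Stockmeyer (1981)). The second result therefore rules out PSPACE-hardness unless subpolynomially many alternations are just as powerful. The boundary is not simply between log-loss and all other rules. Adding any fixed positive rational multiple of log-loss to the Brier score moves it from the first class to the second.

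The first result can also be read as a contract that pays par minus score. A risk-neutral expert who knows the distribution does best by reporting it, and expects to earn at least $n^{1-\gamma}$. Unless $\mathrm{PSPACE}=\mathrm{BPP}$, every polynomial-time forecaster faces, for infinitely many $n$, a sequence on which he very probably loses that much.

To prove the first result, we send the prover's messages at the frequency where bits are cheap and the verifier's coins at the frequency where they are expensive. Each accepted proof lowers par by an amount between the two prices. An adversarial nature can then afford to choose the messages but cannot afford to bias the coins. To prove the second, we approximate the given rule by a sequence of log-loss problems that converges geometrically.

The study of which score functions a forecaster can guarantee goes back to Cover (1965). He treated expected mistakes, for pars that change by at most one when an outcome is flipped. Attainable pars of that kind can be attained efficiently whenever they can be computed efficiently (see Rakhlin and Sridharan (2016)). Our par for mistakes does not satisfy his condition. For log-loss the optimal forecaster is due to Shtarkov (1987), and that case of Theorem 2 essentially combines his formula with approximate counting. Other borrowed tools are credited where they are used.

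Section 2 defines score tests and the spread. Section 3 constructs the two encodings of a bit, and Section 4 assembles them into the hard test. Section 5 treats rules of small spread.

## 2. DEFINITIONS

There are $n$ periods, with outcomes $s=(s_1,\dots,s_n)\in\{0,1\}^n$. A *history* is a prefix of $s$. A forecaster knows $n$ and announces $f_t\in[0,1]$ after seeing $s_1,\dots,s_{t-1}$. He may toss private coins and remember them. If $s$ has distribution $P$, the *truth* announces $p_t=P(s_t=1\mid s_1,\dots,s_{t-1})$.

A scoring rule is a function $\ell:[0,1]\times\{0,1\}\to[0,\infty]$, with lower values better. Put
$$L(f,p)=p\,\ell(f,1)+(1-p)\,\ell(f,0),\qquad H(p)=L(p,p),$$
where $0\cdot\infty=0$. The rule is *proper* if $H(p)\le L(f,p)$ for all $f$ and $p$. In that case $H$ is concave. For $0<f<1$, the line $L(f,\cdot)$ supports $H$ at $f$ and has slope $\sigma(f)=\ell(f,1)-\ell(f,0)$.

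A proper rule is *regular* if it satisfies three conditions.

- $H$ is continuous and not identically zero, and $H(0)=H(1)=0$.
- For some constant $C$, $\ell(f,1)\le C/\sqrt f$ and $\ell(f,0)\le C/\sqrt{1-f}$.
- For rational $f$, finite values $\ell(f,y)$ can be computed to within $2^{-k}$ in time polynomial in $k$ and the length of $f$.

The second condition bounds the second moment of the truth's one-period score by $2C^2$. Every bounded rule satisfies it, as does log-loss. For a regular rule,
$$|\sigma(p)|\le \frac{C}{\sqrt{\min(p,1-p)}},\qquad H(p)\le 2C\sqrt{\min(p,1-p)},\tag{1}$$
where the second bound follows by integrating the first.

The forecaster's *score* is $S=\sum_t\ell(f_t,s_t)$. A *par* is a rational-valued function $\theta(s)$, and its score test declares PASS when $S\le\theta(s)$. The test *passes the truth with probability* $1-\varepsilon$ if, for all large $n$ and every $P$, the truth passes with at least that probability.

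We call a test *PSPACE-hard* if the following holds for every oracle $\mathcal O$. If a probabilistic polynomial-time forecaster with oracle $\mathcal O$ passes with probability at least $1/2$ on every sufficiently long sequence, then $\mathrm{PSPACE}\subseteq\mathrm{BPP}^{\mathcal O}$.

### 2.1. *The Spread of a Rule*

Let $M\ge4$ be a power of two, and put $\tau=M^{-2}$ and $I=[1/M,\,1-1/M]$. For $q\in I$ define
$$\Delta(q)=2H(q)-H(q-\tau)-H(q+\tau),\qquad \pi(q)=\frac{q(1-q)\Delta(q)}{\tau^2}.$$
We call $\pi(q)$ the *price* at $q$. It is a finite-difference version of the curvature ratio that determines mixability (see van Erven, Reid, and Williamson (2012)).

Let $\alpha$ and $\beta$ be the minimum and maximum of $\pi$ on $I$. The *spread* is $\kappa(M)=\beta/\alpha$, taken to be infinite if $\alpha=0$. It is *polynomial* if $\kappa(M)\ge M^c$ for some $c>0$ and all large $M$. It is *subpolynomial* if $\kappa(M)=M^{o(1)}$.

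| Rule | $H(p)$ | $\kappa(M)$ |
|---|---|---|
| Brier | $p(1-p)$ | $\Theta(M)$ |
| Spherical | $1-\sqrt{p^2+(1-p)^2}$ | $\Theta(M)$ |
| Mistakes | $\min(p,1-p)$ | $\infty$ |
| Log-loss | $h(p)=-p\ln p-(1-p)\ln(1-p)$ | $1+o(1)$ |
| Brier plus $\epsilon\,\cdot$ log-loss | $p(1-p)+\epsilon h(p)$ | $O(1)$ |

The beta family of Buja, Stuetzle, and Shen (2005) has $-H''(p)=p^{u-1}(1-p)^{v-1}$, so $\pi(q)=(1+o(1))q^u(1-q)^v$. Every regular member other than log-loss has polynomial spread.

LEMMA 1: *For a regular rule, $\alpha=O(1)$, $\beta=\Omega(1)$, and $\beta=O(M^4)$ as $M\to\infty$.*

PROOF: The last bound holds because $H$ is bounded. For the others, define on $I$ the smoothed function
$$H_\tau(p)=\tau^{-2}\int_{-\tau}^{\tau}(\tau-|u|)\,H(p+u)\,du .$$
Its derivative is an average of $\sigma$ over $[p-\tau,p+\tau]$, and
$$-H_\tau''(p)=\frac{\Delta(p)}{\tau^2}=\frac{\pi(p)}{p(1-p)}.\tag{2}$$
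Integrating (2) over $[1/4,3/4]$ and using (1) gives $\alpha=O(1)$. Since $H$ is not affine, we can fix $0<u<v<1$ with $\sigma(u)>\sigma(v)$. For large $M$, integrating (2) over $[u/2,(1+v)/2]$ gives $\sigma(u)-\sigma(v)\le O(\beta)$. *Q.E.D.*

## 3. MESSAGES AND COINS

In this section and the next, $\ell$ is regular with polynomial spread. Fix an integer $j\ge\max(6,6/c)$. Let $\delta$ be a sufficiently small negative power of two, and let $M=\delta^{-j}$. Then $M\ge\delta^{-6}$ and $\alpha\le\delta^6\beta$.

By (1), $\pi$ has Lipschitz constant $\mathrm{poly}(M)$ on $I$. By Lemma 1, a search over a fine grid therefore finds, in time $\mathrm{poly}(M)$, dyadic rationals $a,b\in I$ and $\lambda$ such that
$$\pi(a)\le2\delta^6\beta,\qquad \pi(b)\ge\beta/2,\qquad \delta^3\beta/8\le\lambda\le\delta^3\beta/4 .\tag{3}$$
Both $\lambda$ and $1/\lambda$ are at most $\mathrm{poly}(M)$.

Each period will have a *reference line*, an affine function $\Lambda\ge H$ on $[0,1]$. The forecaster's *skill* in that period is $\Lambda(s_t)-\ell(f_t,s_t)$, and skill over several periods is the sum. If the outcome is 1 with probability $p$, the expected skill of any forecast is at most $\Lambda(p)-H(p)$. The truth attains this nonnegative amount.

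A *message block* consists of $N_a=\lceil4a(1-a)/(\delta\tau^2)\rceil$ consecutive periods with reference line $\Lambda_a=L(a,\cdot)$. It *decodes* to 1 if it contains more than $aN_a$ ones, and to 0 otherwise. To *encode* 1 we draw its outcomes independently with mean $a+\tau$. To encode 0 we use mean $a-\tau$.

LEMMA 2: *An encoded bit is decoded correctly with probability at least $1-\delta/2$. Moreover, $N_a\cdot(\Lambda_a-H)(a\pm\tau)\le\delta\lambda$.*

PROOF: Each outcome has variance at most $a(1-a)+\tau\le2a(1-a)$. By Chebyshev's inequality, the probability of error is at most $2a(1-a)/(N_a\tau^2)\le\delta/2$.

The two numbers $(\Lambda_a-H)(a\pm\tau)$ are nonnegative and sum to $\Delta(a)$. By (3),
$$N_a\Delta(a)\le5\pi(a)/\delta\le10\delta^5\beta\le80\delta^2\lambda\le\delta\lambda .$$
*Q.E.D.*

A *coin block* consists of $N_b=\lceil\delta^4b(1-b)/\tau^2\rceil$ consecutive periods. It decodes to 1 if it contains more than $bN_b$ ones, and to 0 otherwise. Its reference line is
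$$\Lambda_b(p)=\mu p+\max_{r\in[0,1]}\{H(r)-\mu r\},\qquad \mu=\frac{H(b+\tau)-H(b-\tau)}{2\tau}.$$
By (1), both reference lines take values in $[0,\mathrm{poly}(M)]$. They can be computed to within any inverse polynomial in $M$ in time $\mathrm{poly}(M)$.

The next lemma says that nature cannot bias a coin block without handing skill to the truth.

LEMMA 3: (i) *Let a coin block have an arbitrary distribution. Let $\rho$ be the probability that it decodes to 1, and let $K$ be the truth's expected skill on it. Then*
$$\lambda\,|\rho-1/2|\le K+4\delta\lambda .$$

(ii) *In time $\mathrm{poly}(M)$ one can find a dyadic $b'\in[b-\tau,b+\tau]$ with $N_b\cdot(\Lambda_b-H)(b')\le\delta\lambda$.*

PROOF: The function $D=\Lambda_b-H$ is convex with minimum zero. The choice of $\mu$ gives $D(b\pm\tau)=D(b)+\Delta(b)/2$. By convexity, $D(p)\ge\Delta(b)|p-b|/(2\tau)$ whenever $|p-b|\ge\tau$. Since $\Delta(b)>0$, the minimum is attained in $[b-\tau,b+\tau]$, and a grid search proves (ii).

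For every $p$ we also have $|p-b|\le\tau+2\tau D(p)/\Delta(b)$. As $K=E\sum_tD(p_t)$, it follows that
$$E\sum_t|p_t-b|\le N_b\tau+\frac{2\tau K}{\Delta(b)}.\tag{4}$$
Put $\nu=\sqrt{N_bb(1-b)}$. The definition of $N_b$ and (3) give
$$\nu\ge\frac{\delta^2b(1-b)}{\tau}\ge\frac1\delta,\qquad \frac{N_b\tau}{\nu}\le2\delta^2,\qquad \frac{\tau}{\Delta(b)\nu}\le\frac1{\delta^2\pi(b)}\le\frac2{\delta^2\beta}.$$

Generate the block from independent uniform variables $U_t\in[0,1]$, setting $s_t=1$ when $U_t<p_t$. Let $Z$ be its number of ones, and let $Z'$ count the periods with $U_t<b$. Then $E|Z-Z'|$ is bounded by (4). Markov's inequality gives
$$\Pr(|Z-Z'|\ge\delta\nu)\le2\delta+\frac{4K}{\delta^3\beta}\le2\delta+\frac K\lambda .$$
The variable $Z'$ is binomial. By the Berry–Esseen theorem, the distribution function of $(Z'-bN_b)/\nu$ is within $1/\nu\le\delta$ of the standard normal one. Hence both probabilities $\Pr(Z'>bN_b\pm\delta\nu)$ are within $2\delta$ of $1/2$. Therefore $|\rho-1/2|\le4\delta+K/\lambda$. *Q.E.D.*

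## 4. SCORES THAT ARE PSPACE-HARD

We use three published results.

*Interactive proofs* (Shamir (1992), building on Lund, Fortnow, Karloff, and Nisan (1992); see also Shen (1992)). Every language in PSPACE has a proof system of the following form. The transcript has polynomially many bits, each assigned in advance to the prover or the verifier. The verifier's bits are fair public coins, and acceptance is decided in deterministic polynomial time. For a true statement, some prover is accepted whatever the coins. For a false one, no prover is accepted with probability above $1/100$.

*A structured complete problem* (Trevisan and Vadhan (2007)). There is a PSPACE-complete function $g:\{0,1\}^*\to\{0,1\}$ with two properties. It is *downward self-reducible*: $g(x)$ can be computed in polynomial time from values of $g$ on shorter strings. It is also *self-correctable*: for some constant $d$, a probabilistic polynomial-time algorithm computes $g(x)$ with probability at least $2/3$ for every $x\in\{0,1\}^r$, given any oracle that agrees with $g$ on a fraction $1-r^{-d}$ of $\{0,1\}^r$.

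*Boosting* (Schapire (1990), Freund (1995)). Suppose a polynomial-time learner, given labeled examples of a Boolean function from any distribution, outputs with high probability a predictor of accuracy $1/2+1/\mathrm{poly}$. Using it as a subroutine, one can learn in polynomial time with any prescribed inverse-polynomial error and failure probability.

We now describe the test. Let $\eta>0$ be a small rational constant. Given $n$, take the largest $M=\delta^{-j}$ as in Section 3 with $M\le n^\eta$. None of the polynomials written $\mathrm{poly}(M)$ below depends on $\eta$. Each can therefore be made smaller than any fixed positive power of $n$.

A *statement* is a triple $(w,z,y)\in\{0,1\}^m\times\{0,1\}\times\{0,1\}$. It is *true* if $w=x10\cdots0$ for some $x$ with $g(x)\oplus z=y$. Fix a proof system for the true statements. A *trial* is a statement followed by a transcript, and has $R$ bits in all. Choose a constant $d'$ so that $R$ and the verifier's running time are at most $m^{d'}$ for large $m$, and set $m=\lfloor(1000\delta)^{-1/d'}\rfloor$. Then
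$$\delta R\le1/1000,\qquad m=n^{\Omega(1)}.$$

Each bit of a trial occupies one block. Message blocks carry $w$, $z$, and the prover's bits. Coin blocks carry $y$ and the verifier's bits. A trial thus takes $N=\mathrm{poly}(M)$ periods, and there is room for $W=\lfloor n/N\rfloor$ trials.

The *first part* of the sequence holds the $W$ statements. The *second part* holds the $W$ transcripts and then the leftover periods, which have reference line $\Lambda_a$. Let $A(s)$ be the number of decoded trials that the verifier accepts, and let $\Lambda_t$ be the reference line of period $t$. Define
$$\theta^*(s)=\sum_t\Lambda_t(s_t)-\lambda\Bigl(A(s)-\frac{3W}4\Bigr),\qquad \Gamma=\frac{\lambda W}{100}\ge\frac{n}{\mathrm{poly}(M)} .$$
The par $\theta$ is obtained from $\theta^*$ by approximating the values of the two reference lines at 0 and 1 to within $\Gamma/n$. The parameters take time $\mathrm{poly}(M)$ to compute. Decoding the blocks and running the verifier $W$ times takes time $O(n)$. So for small $\eta$ the par is computable in linear time. For every forecaster and every sequence,
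$$\lambda A-\text{skill}-76\Gamma\ \le\ S-\theta\ \le\ \lambda A-\text{skill}-74\Gamma.\tag{5}$$

Call a part of the sequence *scripted* if, conditional on the past and on the forecaster's coins, each outcome has mean $a\pm\tau$ in message blocks, $b'$ in coin blocks, and $a$ in leftover periods. Here the past may include nature's earlier choices of which bits to encode.

LEMMA 4: *For small $\eta$ and large $n$, any forecaster's skill on a scripted part exceeds $\Gamma$ with probability at most $e^{-\sqrt n}$.*

PROOF: The skill $X_t$ in period $t$ is at most some $B=\mathrm{poly}(M)$, and each outcome has conditional probability at least $1/(2M)$. Put $X_t'=\max(X_t,-2MB)$. If the truncation affects either outcome, the conditional mean of $X'_t$ is at most zero. Otherwise it equals that of $X_t$.

By Lemmas 2 and 3(ii), the conditional means of the $X_t'$ sum to at most $\delta\lambda$ over each block. They are at most zero in leftover periods. Their total is thus at most $\delta\lambda RW\le\Gamma/10$. Azuma's inequality bounds the probability in question by $\exp(-\Gamma^2/(n\,\mathrm{poly}(M)))\le\exp(-n/\mathrm{poly}(M))$. *Q.E.D.*

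THEOREM 1: *Let $\ell$ be a regular proper scoring rule with polynomial spread, and let $0<\gamma<1$. There is a par $\theta$, computable in linear time, with the following properties.*

(i) *For all large $n$ and every distribution $P$, the truth satisfies $\theta(s)-S\ge n^{1-\gamma}$ both in expectation and with probability at least $1-n^{\gamma-1}$.*

(ii) *Let $k$ be a constant and let $F$ be a probabilistic polynomial-time forecaster with an oracle $\mathcal O$. Suppose that for all large $n$ and every $s\in\{0,1\}^n$, $F$ achieves $S\le\theta(s)+n^{1-\gamma}$ with probability at least $n^{-k}$. Then $\mathrm{PSPACE}\subseteq\mathrm{BPP}^{\mathcal O}$.*

*In particular, the score test is PSPACE-hard.*

PROOF: Use the par above, with $\eta$ small enough that $\Gamma\ge n^{1-\gamma}$ and that the estimates below hold.

*The truth passes.* Assign a value to each prefix of a trial by backward induction. A complete trial has value 1 if accepted and 0 otherwise. Before a bit carried by a message block, take the maximum of the two continuation values. Before a bit carried by a coin block, take their average. For given $w$ and $z$, at most one $y$ makes the statement true. The empty prefix therefore has value at most $0.51$.

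Fix $P$, and treat the leftover periods as one final block. Let $\Phi_i$ be the sum, over all trials, of the values of the prefixes decoded from the first $i$ blocks of $s$. Then $\lambda\Phi_0\le51\Gamma$, and the final value of $\Phi$ is $A$. Put
$$Y_i=\lambda(\Phi_i-\Phi_{i-1})-(\text{the truth's skill on block }i).$$

Condition on the first $i-1$ blocks. If block $i$ is not a coin block, $\Phi$ cannot rise, so $Y_i$ has mean at most zero. If it is a coin block that decodes to 1 with probability $\rho$, the expected rise in $\Phi$ is at most $|\rho-1/2|$. By Lemma 3(i), $Y_i$ then has mean at most $4\delta\lambda$. These conditional means sum to at most $4\delta\lambda RW\le\Gamma$. Consequently
$$\lambda A-\text{skill}=\lambda\Phi_0+\sum_iY_i\le52\Gamma+X,$$
where $X$ is the sum of the differences between the $Y_i$ and their conditional means.

Regularity gives $EY_i^2\le\mathrm{poly}(M)$. So $X$ has mean zero and variance at most $n\,\mathrm{poly}(M)$, and
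$$\Pr(X>\Gamma)\le\mathrm{poly}(M)/n\le n^{\gamma-1}.$$
By (5), $\theta-S\ge22\Gamma-X$. This proves (i).

*A passing forecaster recognizes correct labels.* Let $F$ be as in (ii). We build a *checker* whose input is a list $(x_1,e_1),\dots,(x_W,e_W)$ with $|x_i|<m$ and $e_i\in\{0,1\}$.

For each $i$, the checker draws a coin block with independent outcomes of mean $b'$, and decodes it to a bit $y_i$. It sets $z_i=e_i\oplus y_i$ and $w_i=x_i10\cdots0$, and encodes $w_i$ and $z_i$ in message blocks. These blocks, in their proper order, form the first part of a sequence. The checker runs $F$ on this part with horizon $n$, and computes the skill to within $\Gamma$. It accepts if the result exceeds $10\Gamma$. All this takes polynomial time with oracle $\mathcal O$.

Fix the $x_i$. Suppose first that the $e_i$ are independent fair bits. Then the $z_i$ are independent of the coin blocks, so the first part is scripted. By Lemma 4, the checker accepts with probability at most $e^{-\sqrt n}$.

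Suppose instead that $e_i=g(x_i)$ for all $i$. Then every statement $(w_i,z_i,y_i)$ is true. For the analysis only, append a scripted second part. Its coin blocks have independent outcomes of mean $b'$, and its message blocks encode the honest prover's replies to the decoded coins.

A trial is accepted whenever all its message blocks decode as intended. Imagine that the encodings of both 0 and 1 are drawn in advance for every message block. By Lemma 2, all those belonging to a given trial decode correctly with probability at least $1-\delta R\ge0.999$, independently across trials. By Hoeffding's inequality, $A\ge0.99W$ except with probability $e^{-\sqrt n}$. By Lemma 4, the skill on the second part is at most $\Gamma$ except with probability $e^{-\sqrt n}$.

The whole sequence is independent of the coins of $F$. Hence $S\le\theta+\Gamma$ with probability at least $n^{-k}$. When all three events occur, (5) shows that the skill on the first part is at least $99\Gamma-77\Gamma-\Gamma=21\Gamma$, and the checker accepts.

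Thus, for large $n$ and every choice of the $x_i$, the checker's acceptance probability is higher by at least $n^{-k}/2$ with correct labels than with random ones.

*Recognizing labels suffices for learning.* We use the hybrid argument of Yao (1982), as Vadhan (2017) did to derive learning from refutation. Fix $r<m$, and draw the $x_i$ independently from any distribution on $\{0,1\}^r$. Let $\rho_i$ be the acceptance probability when the first $i$ labels are correct and the rest are random.

Choose a position $i$ uniformly. Fill the other positions with examples, labeled correctly before $i$ and randomly after $i$. Also draw and fix a fair bit $e$ and all the checker's coins, including those of $F$. Define $\hat g(x)=e$ if the checker accepts with $(x,e)$ in position $i$, and $\hat g(x)=1-e$ otherwise.

Given $i$, the expected accuracy of $\hat g$ is $1/2+\rho_i-\rho_{i-1}$. Averaging over $i$ gives at least $1/2+n^{-k-1}/2$. We draw polynomially many such predictors and keep the one that does best on fresh examples. With high probability its accuracy is at least $1/2+n^{-k-1}/8$. This works for every distribution, so boosting applies.

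*Learning suffices for computing.* The last step is the bootstrapping argument of Impagliazzo and Wigderson (2001) and Trevisan and Vadhan (2007). To compute $g$ at length $r$, choose $n=\mathrm{poly}(r)$ with $m>r$. We build programs for lengths $1,\dots,r$ in turn.

At a given length, the earlier programs and the downward self-reduction let us label uniformly random examples. We learn a predictor that is accurate enough for self-correction, with failure probability at most $1/(10r)$. We then take the majority of $O(r)$ runs of the self-corrector, with coins drawn once and fixed. By a union bound over inputs, the resulting program is correct on all inputs of that length, except with probability $1/(10r)$.

The new program contains labeled examples but does not call the earlier programs. Its size and running time are therefore bounded by one fixed polynomial in $r$. The entire construction takes polynomial time with oracle $\mathcal O$ and fails with probability at most $1/5$. Hence $g\in\mathrm{BPP}^{\mathcal O}$, which proves (ii). *Q.E.D.*

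Because of the margins in the theorem, the tester needs each period's score only to within $n^{-\gamma}$.

## 5. SCORES THAT RESEMBLE LOG-LOSS

Now let $\ell$ be regular with subpolynomial spread. Let $M$ be the power of two in $[n^6,2n^6)$. By Lemma 1, both $\beta$ and $1/\alpha$ are at most $M^{o(1)}$.

The function $H$ is strictly concave, since an affine piece would give $\alpha=0$ for all large $M$. It is also differentiable on $(0,1)$, since a kink would give $\beta=\Omega(M^2)$. Thus $\sigma=H'$. It follows that $\ell(f,1)=H(f)+(1-f)H'(f)$ is strictly decreasing on $(0,1)$, and likewise that $\ell(f,0)$ is strictly increasing.

Fix a polynomial-time par $\theta$ whose test passes the truth with probability $2/3$. Define the *value* of a history by $V(s)=-\theta(s)$ for complete sequences and otherwise by
$$V(x)=G(V(x0),V(x1)),\qquad G(u_0,u_1)=\max_{p\in[0,1]}\{H(p)+(1-p)u_0+pu_1\}.$$
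The function $G$ is 1-Lipschitz in the maximum norm, and $G(u_0,u_1)\ge\max(u_0,u_1)$.

We first show that the test leaves a constant amount of room. The proof uses the equalizer property of distributions of maximum generalized entropy (see Grünwald and Dawid (2004)).

LEMMA 5: *There is a constant $c_1>0$, depending only on $\ell$, such that $V(\emptyset)\le-c_1$ for all large $n$.*

PROOF: Let $p^*(x)$ attain the maximum at $x$. Every outcome $y$ of positive probability under $p^*(x)$ satisfies
$$\ell(p^*(x),y)+V(xy)=V(x).\tag{6}$$
For an interior maximizer this follows from the first-order condition $\sigma(p^*)=V(x0)-V(x1)$. At an endpoint it follows from $\ell(0,0)=\ell(1,1)=0$.

Let $c_1$ be the smaller of $\ell(\frac25,1)-\ell(\frac12,1)$ and $\ell(\frac35,0)-\ell(\frac12,0)$. Suppose $p^*(\emptyset)\ge1/2$; the other case is symmetric. Let nature use probability $2/5$ in the first period and $p^*$ afterward. If $s_1=1$, summing (6) shows that the truth obtains
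$$S-\theta=V(\emptyset)+\ell(\tfrac25,1)-\ell(p^*(\emptyset),1)\ge V(\emptyset)+c_1 .$$
This event has probability $2/5>1/3$, so the right side cannot be positive. *Q.E.D.*

LEMMA 6: *Suppose $|\hat V(x)-V(x)|=O(n^{-2})$ uniformly over histories. For large $n$, a deterministic polynomial-time forecaster with oracle $\hat V$ passes on every sequence.*

PROOF: At history $x$, put $u_y=\hat V(xy)$ and $B_y(f)=\ell(f,y)+u_y$. Among the multiples of $\tau$ in $I$, the forecaster chooses an $f$ that minimizes $\max_yB_y(f)$ to within $n^{-2}$.

For every $f$ in this grid, $(1-f)B_0(f)+fB_1(f)\le G(u_0,u_1)$. The difference $B_1(f)-B_0(f)=\sigma(f)+u_1-u_0$ is decreasing in $f$. By concavity, its drop between adjacent grid points is at most
$$\frac{\Delta(f)+\Delta(f+\tau)}\tau\le\frac{4\beta}M .$$
If the difference vanishes or changes sign on the grid, some grid point therefore has $\max_yB_y\le G(u_0,u_1)+4\beta/M$. If it is negative throughout, then at $f=1/M$,
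$$\max_yB_y=\ell(1/M,0)+u_0\le2H(1/M)+G(u_0,u_1).$$
Here $H(1/M)=O(n^{-3})$ by (1). The case of a positive difference is symmetric.

In every case, the chosen forecast satisfies $\ell(f,y)+V(xy)\le V(x)+O(n^{-2})$ for both $y$. Summing over periods gives $S-\theta\le V(\emptyset)+O(1/n)$, which is negative by Lemma 5. *Q.E.D.*

It remains to approximate $V$. We use the theorem of Stockmeyer (1985): the number of strings of a given length satisfying a polynomial-time predicate can be approximated within a factor $1+1/\mathrm{poly}$ in deterministic polynomial time with a $\Sigma_2^p$ oracle. The same algorithm works relative to any oracle.

Consequently, for a polynomial-time rational function $\varphi$, such a machine can approximate
$$\ln\sum_{s\text{ extending }x}e^{\varphi(s)}\tag{7}$$
to within any inverse polynomial. It finds $\bar\varphi=\lceil\max\varphi\rceil$ over these $s$ by binary search. It then approximately counts the pairs $(s,i)$ with $1\le i\le2^{2n}e^{\varphi(s)-\bar\varphi}$. Rounding the upper limits causes an exponentially small relative error.

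For log-loss, $V(x)$ is exactly (7) with $\varphi=-\theta$ (Shtarkov (1987)). For other rules we reach $V(x)$ through a short sequence of such sums. The iteration is of the type introduced by Arimoto (1972) and Blahut (1972), and extended to causal conditioning by Naiss and Permuter (2013). Its geometric convergence follows the relative-convexity argument of Lu, Freund, and Nesterov (2018).

LEMMA 7: *There is a function $\hat V$ with $|\hat V-V|=O(n^{-2})$ whose bits are decided by a polynomial-time alternating machine with $O(\kappa(M)\log n)$ alternations.*

PROOF: By a grid search, replace $\alpha$ by a rational in $[\alpha/2,\alpha]$ and $\beta$ by a rational in $[\beta,2\beta]$. Now $\beta/\alpha\le4\kappa(M)$. Write $\mathrm{kl}(p,q)$ for the relative entropy between Bernoulli distributions, and $\mathrm{KL}$ for relative entropy in general.

*Smoothing.* Let $\tilde H=H_\tau$ on $I$. For $p$ outside $I$, with $q$ the nearer endpoint of $I$, put
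$$\tilde H(p)=H_\tau(q)+H_\tau'(q)(p-q)-\alpha\,\mathrm{kl}(p,q).$$
On $I$, (1) gives $|\tilde H-H|=O(\tau\sqrt M)$. Outside $I$, (1) and $\alpha=O(1)$ show that both functions are $O(M^{-1/2})$ in absolute value. So $|\tilde H-H|=O(n^{-3})$ everywhere. The values $\tilde V$ defined with $\tilde H$ in place of $H$ are therefore within $O(n^{-2})$ of $V$.

Let $\Psi=\tilde H-\beta h$, and for $0<q<1$ let $\psi(q,p)=\Psi(q)+\Psi'(q)(p-q)$. The function $\Psi$ is continuous on $[0,1]$ and continuously differentiable on $(0,1)$. By (2), $0\le\Psi''(p)\le(\beta-\alpha)/(p(1-p))$ except possibly at the endpoints of $I$. Integrating twice gives
$$0\le\Psi(p)-\psi(q,p)\le(\beta-\alpha)\,\mathrm{kl}(p,q).\tag{8}$$

*One step.* Fix a history $x$. All distributions below are on its continuations, and sums over $t$ run over the remaining periods. By backward induction, $\tilde V(x)$ is the maximum over $P$ of
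$$J(P)=E_P\Bigl[\sum_t\tilde H(p_t)-\theta(s)\Bigr].$$
Let $P^*$ be a maximizer. Given a distribution $Q$ whose conditional probabilities $q_t$ lie in $(0,1)$, define
$$\varphi_Q(s)=\frac{\sum_t\psi(q_t,s_t)-\theta(s)}\beta,\qquad U(Q)=\beta\ln\sum_se^{\varphi_Q(s)},\qquad Q^+(s)=e^{\varphi_Q(s)-U(Q)/\beta}.$$
The Shannon entropy of $P$ is $E_P\sum_th(p_t)$, and $\psi$ is affine in its second argument. Hence for every $P$,
$$J(P)=U(Q)-\beta\,\mathrm{KL}(P\|Q^+)+E_P\sum_t\bigl[\Psi(p_t)-\psi(q_t,p_t)\bigr].$$
By (8) and the chain rule, the last term lies between $0$ and $(\beta-\alpha)\mathrm{KL}(P\|Q)$.

Taking $P=Q^+$ shows that $U(Q)\le\tilde V(x)$. Taking $P=P^*$ then gives
$$0\le\tilde V(x)-U(Q)\le(\beta-\alpha)\,\mathrm{KL}(P^*\|Q)-\beta\,\mathrm{KL}(P^*\|Q^+).\tag{9}$$
In particular, passing from $Q$ to $Q^+$ multiplies the divergence from $P^*$ by at most $1-\alpha/\beta$.

*Iteration.* Let $Q_0$ be uniform, so that $\mathrm{KL}(P^*\|Q_0)\le n$. Given $Q_i$, approximate each conditional probability of $Q_i^+$ to within $1/M$ by a multiple $\hat q\in[0,1]$ of $1/(2M)$. Let the corresponding conditional probability of $Q_{i+1}$ be $(M\hat q+1)/(M+2)$.

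Each outcome then has conditional probability at least $(1+2/M)^{-1}$ times what it has under $Q_i^+$. By (9),
$$\mathrm{KL}(P^*\|Q_{i+1})\le(1-\alpha/\beta)\,\mathrm{KL}(P^*\|Q_i)+2n/M .$$
After $T=\lceil(\beta/\alpha)\ln M\rceil$ steps, the divergence is at most $3n\beta/(\alpha M)$. By (9) again,
$$0\le\tilde V(x)-U(Q_T)\le nM^{-1+o(1)}\le n^{-2}.$$
Let $\hat V(x)$ be an approximation of $U(Q_T)$ to within $n^{-2}$.

*Counting alternations.* All conditional probabilities of the $Q_i$ lie in $[1/(2M),1-1/(2M)]$. On this range, numerical integration of $H$ gives $\psi$ to within any inverse polynomial in polynomial time. The same is then true of $\varphi_{Q_i}$, given an oracle for the conditional probabilities of $Q_i$.

Each conditional probability of $Q_i^+$ is a ratio of two of the sums in (7). We make all the approximations above with Stockmeyer's deterministic algorithm, so each $Q_i$ is a well-defined function of $x$ and the history at which it is evaluated. One polynomial-time machine, with a $\Sigma_2^p$ oracle relative to $Q_i$, computes $Q_{i+1}$. The queries to $Q_i$ are histories of length below $n$, so the polynomial does not grow with $i$.

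An alternating machine verifies a claimed output of a deterministic oracle computation by guessing all the oracle answers and universally choosing one to check. Here the chosen answer is a $\Sigma_2^p$ or $\Pi_2^p$ assertion relative to $Q_i$. After its two quantifiers, the same device reduces it to one claimed value of $Q_i$. Each step thus adds a constant number of alternations and a fixed polynomial amount of time. The final approximation of $U(Q_T)$ is handled in the same way. Since $T=O(\kappa(M)\log n)$, the lemma follows. *Q.E.D.*

THEOREM 2: *Let $\ell$ be a regular proper scoring rule with subpolynomial spread. Consider any score test that has a polynomial-time par and passes the truth with probability $2/3$.*

(i) *For all large $n$, a deterministic polynomial-time oracle forecaster passes on every sequence. Its oracle is decided in polynomial time with $O(\kappa(M)\log n)=n^{o(1)}$ alternations, where $M$ is the power of two in $[n^6,2n^6)$. For log-loss a $\Sigma_2^p$ oracle suffices.*

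(ii) *If the test is PSPACE-hard, then every language in PSPACE is decided in polynomial time with $r^{o(1)}$ alternations on inputs of length $r$. If in addition $\ell$ is log-loss, then PSPACE equals the polynomial hierarchy.*

PROOF: Part (i) follows from Lemmas 6 and 7, with (7) replacing Lemma 7 for log-loss.

Let $\mathcal O$ be the oracle in (i), with $n$ written in unary in each query. If the test is PSPACE-hard, then $\mathrm{PSPACE}\subseteq\mathrm{BPP}^{\mathcal O}$. Also $\mathrm{BPP}^{\mathcal O}\subseteq(\Sigma_2^p)^{\mathcal O}$, because the proof of Lautemann (1983) holds relative to any oracle. Guessing the oracle answers and checking one of them, as in Lemma 7, proves (ii). *Q.E.D.*

## 6. CONCLUSION

The PSPACE-hardness found by Fortnow and Vohra (2009) survives when the tester learns nothing about the forecasts except their total Brier score. Among regular rules for binary outcomes, it survives whenever the spread is polynomial. It is lost whenever the spread is subpolynomial, unless subpolynomially many alternations capture PSPACE. The only regular rules left unclassified are those whose spread keeps moving between the two regimes as the resolution grows.

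Theorem 2 does not say that tests of small spread can be passed in polynomial time. We also do not know whether its $O(\log n)$ alternations are needed for rules of bounded spread, such as the sum of the Brier score and log-loss. Finally, the par in Theorem 1 is built around a proof system. It would be interesting to know whether a benchmark already in use, such as the best score in hindsight within a standard class of models, can be equally hard to match.
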